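# Inverse Reinforcement Learning through the Gradients of an Unknown Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient-based Inverse Reinforcement Learning (IRL) recovers $q$ reward weights from the stationarity of an expert's policy with $d$ parameters. Pirotta and Restelli (2016) bound the error on the weights by, essentially, the error on the estimated gradients divided by the inradius $\rho$ of their convex hull. With $N$ demonstrations this ratio is typically of order $\sqrt{d/N}/\rho$. We determine the optimal error when neither the dynamics nor the expert's parameters are known. For identifiable policy classes whose score has smoothness $\beta\ge1$, the minimax $\ell^1$ error is, up to constants,
$$\min\Big\{1,\ \frac1\rho\Big(\frac1{\sqrt N}+\Big(\frac dN\Big)^{\beta/2}\Big)+\frac{\sqrt{d-q+1}}{\rho^2N}\Big\}.$$
It is attained by a model-free batch algorithm. For linear Gaussian policies, we also show that a fixed accuracy $\epsilon$ takes $d^{\,1-\Theta(1/\log(1/\epsilon))}$ demonstrations, which is fewer than the number of policy parameters.

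## Introduction

An expert who maximizes a weighted sum of objectives makes the same weighted sum of their policy gradients vanish. The GIRL and PGIRL algorithms of Pirotta and Restelli (2016) use this fact to recover the weights without solving any control problem. Their Theorem 2 states that, if each gradient is estimated within distance $\bar\epsilon$, the output $\omega^A$ of PGIRL satisfies
$$\|\omega^E-\omega^A\|_2\le\sqrt{2\Big(1-\sqrt{1-(\bar\epsilon/\bar\rho)^2}\Big)},\tag{1}$$
where $\bar\rho>\bar\epsilon$ is the inradius of the convex hull of the estimates. Since $\bar\epsilon$ is typically of order $\sqrt{d/N}$, certifying accuracy $\epsilon$ in this way takes about $d/\epsilon^2$ trajectories. Moreover, the gradients must be evaluated at the expert's parameters, which in practice are themselves estimated with an error of order $\sqrt{d/N}$.

This paper shows that the reward can be recovered much more accurately than either the gradients or the policy. The weights are sensitive mainly to the bias of the gradient estimates and to their variance in single directions. We remove the bias caused by the unknown policy, to the order allowed by its smoothness $\beta$, while keeping every directional variance of order $1/N$. At a fixed inradius, the number of trajectories falls from $d/\epsilon^2$ to
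$$\epsilon^{-2}+d\,\epsilon^{-2/\beta}.$$
A lower bound matches our error bound simultaneously in $N$, $d$, $q$ and $\rho$, with no logarithmic gap. We then treat linear Gaussian policies with $N\ll d$.

## Preliminaries

We consider an episodic Markov Decision Process (MDP) with unknown dynamics and unknown initial distribution. The reward features $\phi_1,\dots,\phi_q$, with $q\ge2$, are known. So is the policy class $\{\pi_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is compact and convex. Let $J_i(\theta)$ be the expected discounted sum of $\phi_i$ under $\pi_\theta$.

The expert's parameter $\theta^E$ is an **unknown** interior point of $\Theta$. It maximizes $\sum_i\omega^E_iJ_i$ for an unknown $\omega^E$ in the unit simplex. With $g_i=\nabla J_i(\theta^E)$ and $G=[g_1,\dots,g_q]$, we thus have $G\omega^E=0$. Let $\rho>0$ be the radius of the largest $(q-1)$-dimensional ball in the convex hull of the $g_i$, and put $k=d-q+1\ge0$.

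We observe $N$ independent trajectories of the expert. For a trajectory $\tau$ and a guess $\theta$, the score and the REINFORCE estimates (Williams 1992) are
$$X_0(\tau;\theta)=\sum_t\nabla_\theta\log\pi_\theta(a_t\mid s_t),\qquad X_i(\tau;\theta)=X_0(\tau;\theta)\sum_t\gamma^t\phi_i(s_t,a_t).$$
Let $f_i(\theta)=\mathbb EX_i(\tau;\theta)$, where $\tau$ always follows the expert. We assume the usual identities $f_0(\theta^E)=0$ and $f_i(\theta^E)=g_i$. The form of $X_1,\dots,X_q$ is otherwise irrelevant to Theorem 3, so GPOMDP may be used as well.

Unmarked norms are Euclidean norms or the induced operator norms. Fix $\beta\ge1$ and let $p=\lceil\beta\rceil-1$.

**Assumption A (smoothness).** For $0\le i\le q$, the map $X_i(\tau;\cdot)$ is $p$ times continuously differentiable, and these derivatives commute with expectation. For $0\le j\le p$, all $\theta,\theta'\in\Theta$ and all unit vectors $v_0,\dots,v_j$,
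$$\mathbb E\big\langle v_0,D^jX_i(\tau;\theta)[v_1,\dots,v_j]\big\rangle^2\le L^2,\qquad\|D^pf_i(\theta)-D^pf_i(\theta')\|\le L\|\theta-\theta'\|^{\beta-p}.$$

**Assumption B (identifiable policy).** For some $\lambda>0$ and all $\theta\in\Theta$, $\ \langle f_0(\theta),\theta^E-\theta\rangle\ge\lambda\|\theta-\theta^E\|^2$.

Assumption B holds when the expected log-likelihood is strongly concave on $\Theta$. Linear Gaussian and Gibbs policies satisfy Assumption A for every $\beta$, with $L$ independent of $d$, if the following are bounded: the horizon, the reward features, the diameter of $\Theta$, each moment of the one-dimensional projections of the policy features, and (for Gibbs policies) the number of actions.

In the upper bounds, $C$ denotes constants that depend only on $\beta$, $L$ and $\lambda$.

## Corrected Gradient Inverse Reinforcement Learning

Our algorithm, CGIRL, has three stages. If $N<C_0d$, for a constant $C_0$ fixed in the analysis, it simply returns the uniform weights.

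**Pilot Policy.** Starting anywhere in $\Theta$, run
$$\theta^{(t+1)}=\mathrm{Proj}_\Theta\Big(\theta^{(t)}+\frac{X_0(\tau_t;\theta^{(t)})}{\lambda t}\Big)$$
on the first $\lfloor N/2\rfloor$ trajectories. Call the result $\bar\theta$.

**Gradient Correction.** Split the other trajectories into batches of equal size $n$. No batch is reused. The number of batches needed below depends only on $p$, so $n\ge N/C$. A batch serves one of two purposes.

First, it can supply the averages $\hat T_{i,j}$ of $D^jX_i(\tau;\bar\theta)/j!$ for all $i$ and $j\le p$.

Second, when $p\ge1$, it can supply an approximate inverse of $F=-Df_0(\bar\theta)$. Let $m=\lceil(\beta L/\lambda)\log(N/d)\rceil$. For $1\le l<m$, take disjoint parts of the batch of sizes $n_l=\lfloor n/(2l^2)\rfloor$. Let $K_l$ be the average of $I+DX_0(\tau;\bar\theta)/L$ over part $l$, and set
$$\hat W=\frac1L\sum_{j=0}^{m-1}K_1\cdots K_j,\tag{2}$$
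where the empty product is $I$.

We estimate $\theta^E-\bar\theta$ recursively. The procedure $\mathrm{Step}(0)$ returns $0$. The procedure $\mathrm{Step}(t+1)$ obtains $\hat\Delta^1,\dots,\hat\Delta^p$ from $p$ separate calls to $\mathrm{Step}(t)$, takes two new batches, and returns
$$\hat W\Big(\hat T_{0,0}+\sum_{j=2}^p\hat T_{0,j}[\hat\Delta^1,\dots,\hat\Delta^j]\Big).\tag{3}$$
Finally, from $p$ separate calls to $\mathrm{Step}(p)$ and one new batch, form the matrix $\hat G$ with columns
$$\hat g_i=\sum_{j=0}^p\hat T_{i,j}[\hat\Delta^1,\dots,\hat\Delta^j].\tag{4}$$
Repeat this whole stage on new batches to obtain a second matrix $\hat G'$.

**Reward Weights.** Solve the linear system
$$\hat G^{\mathrm T}\hat G'\omega\in\mathrm{span}\{\mathbf 1\},\qquad\mathbf 1^{\mathrm T}\omega=1.\tag{5}$$
If the solution is unique, return its normalized positive part $\hat\omega=\omega_+/\|\omega_+\|_1$. Otherwise return the uniform weights. When $\hat G=\hat G'$, system (5) gives the normal to the hyperplane through the columns of the Gram matrix, as in PGIRL.

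No derivative tensor has to be stored. For fixed $\beta$, the algorithm uses $O(N)$ directional derivatives of each $X_i$, $O(N)$ projections, and $O(q^2d+q^3)$ operations for (5).

## An Analysis of CGIRL

We first relate the weights to the bias and variance of the gradient estimates, and then bound those two quantities.

**From Gradients to Weights.** Let $V=\{v\in\mathbb R^q:\mathbf 1^{\mathrm T}v=0\}$. Since $\rho>0$ and $G\omega^E=0$, the map $G$ is injective on $V$ and the affine hull of the $g_i$ is $GV$. Let $P$ be the orthogonal projector onto $GV$. Then $Q=I-P$ has rank $k$.

Define $A=(G|_V)^{-1}P$, with rows $A_i$. A point $x\in GV$ has barycentric coordinates $\omega^E+Ax$. The ball of radius $r$ around $x$ in $GV$ lies in the convex hull exactly when the $i$-th coordinate is at least $r\|A_i\|$ for all $i$. The coordinates are constrained only by summing to one, so
$$\sum_i\|A_i\|=1/\rho.\tag{6}$$
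Under Assumption A we have $\|g_i\|\le L$. Together with $A_i(g_i-g_j)=1$ for $j\neq i$, this gives $\rho\le2L/q$.

**Lemma 1.** *Let $\hat G$ and $\hat G'$ be independent. Suppose every column of each has bias of norm at most $b$ and covariance at most $\nu I$. Then the weights obtained from (5) satisfy, for an absolute constant $C$,*
$$\mathbb E\|\hat\omega-\omega^E\|_1\le C\Big(\frac{b+\sqrt\nu}{\rho}+\frac{\nu\sqrt k}{\rho^2}\Big).$$

*Proof.* Put $\mu_i=\rho\|A_i\|>0$. These numbers sum to one by (6). Let the columns of $B$ be a basis of $V$ that is orthonormal for the inner product $\sum_iv_iv_i'/\mu_i$. Then $BB^{\mathrm T}\preceq\mathrm{diag}(\mu)$, and $\|Bx\|_1\le\|x\|$ by Cauchy–Schwarz.

Let $H=GB$. The matrix $B^{\mathrm T}\mathrm{diag}(\mu)^{-1}A$ is a left inverse of $H$ that vanishes on the range of $Q$. It is therefore the pseudoinverse $H^+$, and
$$\|H^+\|_F^2\le\sum_i\|A_i\|^2/\mu_i=\rho^{-2}.$$
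Define $U=(\hat G-G)B$, $\ Z=(\hat G-G)[B,\omega^E]$, $\ Z'=(\hat G'-G)[B,\omega^E]$, and
$$\zeta=\|H^+Z\|+\|H^+Z'\|+2\rho^{-2}\|Z^{\mathrm T}QZ'\|.$$
We claim that $\|\hat\omega-\omega^E\|_1\le4\zeta$. The simplex has diameter 2, so we may assume $\zeta\le1/2$.

Write $\omega=\omega^E+Bx$ and $y=(x^{\mathrm T},1)^{\mathrm T}$. System (5) becomes $(H+U)^{\mathrm T}(Hx+Z'y)=0$. We have $H+U=HS+QU$, where $S=I+H^+U$ satisfies $\|S^{-1}\|\le2$. The system is therefore equivalent to
$$x=-\big(H^+Z'+(H^{\mathrm T}H)^{-1}S^{-\mathrm T}U^{\mathrm T}QZ'\big)y.$$
The matrix in parentheses has norm at most $\zeta$. Hence the solution is unique and $\|x\|\le\zeta(\|x\|+1)$, which gives $\|\omega-\omega^E\|_1\le2\zeta$. With $\omega_-$ the negative part of $\omega$, the claim follows from
$$\|\hat\omega-\omega^E\|_1\le\|\omega_-\|_1+\|\omega_+-\omega^E\|_1=\|\omega-\omega^E\|_1.$$

It remains to bound $\mathbb E\zeta$. Let $b_i$ be the bias of $\hat g_i$. Since $\omega^E(\omega^E)^{\mathrm T}\preceq\mathrm{diag}(\omega^E)$,
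$$\mathbb EZZ^{\mathrm T}\preceq\Lambda:=\sum_i(\mu_i+\omega_i^E)(b_ib_i^{\mathrm T}+\nu I).$$
Here $\|\Lambda\|\le2(b^2+\nu)$ and $\|Q\Lambda Q\|_F\le2(b^2+\nu\sqrt k)$. The same holds for $Z'$ with a matrix $\Lambda'$. Thus
$$\mathbb E\|H^+Z\|_F^2\le\frac{2(b^2+\nu)}{\rho^2},\qquad\mathbb E\|Z^{\mathrm T}QZ'\|_F^2\le\mathrm{tr}(Q\Lambda Q\Lambda')\le4(b^2+\nu\sqrt k)^2,$$
where the second bound uses independence. This proves the lemma with an extra term $b^2/\rho^2$. That term is at most $b/\rho$ when $b\le\rho$, and the lemma is trivial when $b>\rho$. ∎

With $\nu=0$ and $b=\bar\epsilon$, Lemma 1 is a bound of the same type as (1), in the stronger $\ell^1$ norm. Random errors cost much less than their norm, which can be $\sqrt{\nu d}$.

**Accuracy of the Corrected Gradients.** The correction reduces the bias without increasing the order of the variance.

**Lemma 2.** *Under Assumptions A and B there are constants $r_0\in(0,1]$ and $C_0$, depending only on $\beta,L,\lambda$, with the following property. Suppose $N\ge C_0d$, and condition on a pilot with $r=\|\bar\theta-\theta^E\|\le r_0$. Then the estimates (4) satisfy*
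$$\|\mathbb E\hat g_i-g_i\|\le C\big(r^\beta+(d/N)^{\beta/2}\big),\qquad\mathrm{Cov}(\hat g_i)\preceq\frac CN\,I.$$

*Proof.* For $p=0$ this is immediate from Assumption A, so let $p\ge1$.

The matrices $F$ and $K_l$ are symmetric because $X_0$ is a gradient. Assumption B gives $-Df_0(\theta^E)\succeq\lambda I$. Assumption A gives $\|F\|\le L$ and $\|F+Df_0(\theta^E)\|\le Lr^{\min\{1,\beta-1\}}$. For small $r_0$ we therefore have $(\lambda/2)I\preceq F\preceq LI$. Put $\alpha=1-\lambda/(2L)$ and $W=\mathbb E\hat W=L^{-1}\sum_{j<m}(I-F/L)^j$. Then
$$\|W\|\le2/\lambda,\qquad\|I-WF\|\le\alpha^m\le(d/N)^{\beta/2}.\tag{7}$$

*Variance.* Call a random multilinear map $\hat T$ with values in $\mathbb R^d$ *regular* if, for all unit vectors, $\langle v_0,\hat T[v_1,\dots,v_j]\rangle$ has mean at most $C$ in absolute value and variance at most $C/N$. Vectors and matrices are the cases $j=0$ and $j=1$. Every $\hat T_{i,j}$ is regular, and so is the sum of two regular maps.

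Regularity also survives the insertion of an independent regular vector $\hat\Delta$ into one argument. Indeed $\mathbb E\|\hat\Delta\|^2\le C(1+d/N)\le C$, and conditioning on $\hat\Delta$ gives
$$\mathrm{Var}\langle v_0,\hat T[v_1,\dots,\hat\Delta]\rangle\le\frac CN\,\mathbb E\|\hat\Delta\|^2+\|\mathbb E\hat T\|^2\,\|\mathrm{Cov}(\hat\Delta)\|\le\frac CN.$$
The mean stays bounded by independence.

We now show that $\hat W$ is regular. For unit vectors $v,w$,
$$\mathrm{Var}(v^{\mathrm T}K_lw)\le1/n_l,\qquad\mathbb E\|K_lw\|^2\le\alpha^2+d/n_l.$$
Since $m^2d/n\to0$ as $N/d\to\infty$, a large $C_0$ ensures that $n_l\ge n/(4l^2)$ and $\alpha^2+d/n_l\le\alpha_1:=(1+\alpha^2)/2<1$ for all $l<m$. The Efron–Stein inequality, applied to the independent factors, gives
$$\mathrm{Var}(v^{\mathrm T}K_1\cdots K_jw)\le\sum_{l=1}^j\frac{\mathbb E\|K_{l-1}\cdots K_1v\|^2\;\mathbb E\|K_{l+1}\cdots K_jw\|^2}{n_l}\le\frac{4j^3\alpha_1^{j-1}}n.\tag{8}$$
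The square roots of these bounds sum over $j$ to at most $C/\sqrt N$, so $\hat W$ is regular.

Each $\hat g_i$ is built from regular maps by sums and independent insertions, whose number depends only on $p$. It is therefore regular, which is the covariance bound.

*Bias.* Let $T_{i,j}=\mathbb E\hat T_{i,j}$ and $\Delta^*=\theta^E-\bar\theta$. Taylor's theorem gives
$$\Big\|f_i(\theta^E)-\sum_{j=0}^pT_{i,j}[\Delta^*,\dots,\Delta^*]\Big\|\le Lr^\beta.\tag{9}$$
Let $\Psi(x)=\sum_{j=2}^pT_{0,j}[x,\dots,x]$, and let $\Delta_t$ be the mean output of $\mathrm{Step}(t)$. The factors of each term in (3) are independent, so
$$\Delta_0=0,\qquad\Delta_{t+1}=W\big(T_{0,0}+\Psi(\Delta_t)\big).$$
Since $\|T_{0,0}\|=\|f_0(\bar\theta)\|\le Lr$ and $r\le1$, induction gives $\|\Delta_t\|\le Cr$ for $t\le p$.

By (9) with $i=0$, we have $T_{0,0}+\Psi(\Delta^*)=F\Delta^*+e$ with $\|e\|\le Lr^\beta$. Hence
$$\Delta_{t+1}-\Delta^*=W\big(\Psi(\Delta_t)-\Psi(\Delta^*)+e\big)-(I-WF)\Delta^*.$$
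The polynomial $\Psi$ has no linear term, so it is $Cr$-Lipschitz on a ball containing $\Delta_t$ and $\Delta^*$. Using (7),
$$\|\Delta_{t+1}-\Delta^*\|\le Cr\|\Delta_t-\Delta^*\|+Cr^\beta+(d/N)^{\beta/2}.$$
We start from $\|\Delta_0-\Delta^*\|=r$, and $p+1\ge\beta$. After $p$ steps we therefore have $\|\Delta_p-\Delta^*\|\le C(r^\beta+(d/N)^{\beta/2})$.

Finally, $\mathbb E\hat g_i=\sum_jT_{i,j}[\Delta_p,\dots,\Delta_p]$. This polynomial is $C$-Lipschitz on the same ball, so (9) gives the bias bound. ∎

**The Optimal Error.** Define
$$R=\min\Big\{1,\ \frac1\rho\Big(\frac1{\sqrt N}+\Big(\frac dN\Big)^{\beta/2}\Big)+\frac{\sqrt k}{\rho^2N}\Big\}.$$

**Theorem 3.** *Under Assumptions A and B, with probability at least $9/10$ the output of CGIRL satisfies*
$$\|\hat\omega-\omega^E\|_2\le\|\hat\omega-\omega^E\|_1\le CR,$$
*where $C$ depends only on $\beta$, $L$ and $\lambda$.*

*Proof.* If $N<C_0d$, then $\rho\le L$ implies $R\ge1/C$ and there is nothing to prove.

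Otherwise let $e_t=\mathbb E\|\theta^{(t)}-\theta^E\|^2$. Projection onto $\Theta$ does not increase the distance to $\theta^E$, and $\mathbb E\|X_0\|^2\le dL^2$. Assumption B thus gives
$$e_{t+1}\le(1-2/t)\,e_t+\frac{dL^2}{\lambda^2t^2}.$$
By induction, $e_{t+1}\le dL^2/(\lambda^2t)$. Hence $\|\bar\theta-\theta^E\|\le C\sqrt{d/N}$ with probability at least $0.95$, and this is at most $r_0$ once $C_0$ is large.

Given such a pilot, $\hat G$ and $\hat G'$ are independent. By Lemma 2, they satisfy the hypotheses of Lemma 1 with $b=C(d/N)^{\beta/2}$ and $\nu=C/N$. Since the error never exceeds 2, its conditional expectation is at most $CR$. Markov's inequality at level $0.05$ completes the proof. ∎

**Theorem 4.** *For every $\beta\ge1$ there are $L_\beta,c_\beta>0$ with the following property. Let $q\ge2$, $d\ge q-1$, $N\ge1$ and $0<\rho\le1/(4q)$. For every estimator there is an instance with inradius at least $\rho$, satisfying Assumptions A and B with $L=L_\beta$ and $\lambda=3/4$, on which*
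$$\Pr\big(|\hat\omega_1-\omega_1^E|\ge c_\beta R\big)\ge1/4.$$

The proof is in the section Hard Domains. Since $\rho\le2L/q$ always holds, the restriction on $\rho$ loses only a constant factor of its range.

To compare with (1), note that its right side is at least $\bar\epsilon/\bar\rho$. Also $\bar\rho\le\rho+\bar\epsilon$: by comparing support functions, the projection of the true simplex onto the affine hull of the estimated one contains a ball of radius $\bar\rho-\bar\epsilon$. For gradient errors of order $\sqrt{d/N}$, bound (1) is therefore at least of order $\min\{1,\sqrt{d/N}/\rho\}$.

Theorem 4 shows that this order is optimal for $\beta=1$, and Theorem 3 improves it for every $\beta>1$. At fixed $\rho$, the dimension-free rate $N^{-1/2}$ is attainable exactly when $d=O(N^{1-1/\beta})$.

## Linear Gaussian Policies

Theorem 4 concerns the worst policy class of a given smoothness. We now consider Gaussian policies with known covariance and a mean that is linear in $\theta$. If $\theta^E$ were known, Lemma 1 with $b=0$ would give any fixed accuracy from $O(\sqrt d)$ trajectories.

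Let $N^*(\epsilon,d)$ be the least $N$ for which some estimator has $\ell^1$ error at most $\epsilon$, with probability at least $9/10$, on every such instance that has inradius at least $\rho$ and satisfies Assumptions A and B with $\beta=2$.

**Theorem 5.** *Fix $\rho,\lambda\in(0,1]$ and $L$ larger than an absolute constant. There are $c_1,c_2>0$ such that, for every sufficiently small $\epsilon$ and all $d\ge d_0(\epsilon)$,*
$$d^{\,1-c_1/\log(1/\epsilon)}\le N^*(\epsilon,d)\le d^{\,1-c_2/\log(1/\epsilon)}.$$

*Proof of the upper bound.* Skip the pilot stage and take any $\bar\theta\in\Theta$. The two assumptions give $\|\bar\theta-\theta^E\|\le L/\lambda$. Every $X_i$ is affine in $\theta$, so $\lambda I\preceq F\preceq LI$.

Use (2) with a constant $m$, and set $\hat g_i=\hat T_{i,0}+\hat T_{i,1}\hat W\hat T_{0,0}$. Give $n=\lfloor N/(2m+2)\rfloor$ separate trajectories to each $K_l$, to $\hat T_{0,0}$, and to the family $(\hat T_{i,0},\hat T_{i,1})_{i\ge1}$. This leaves enough data for a second copy $\hat G'$. There is no Taylor remainder, so
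$$b\le L\,\|I-WF\|\,\|\bar\theta-\theta^E\|\le(L^2/\lambda)\,e^{-\lambda m/L}.$$

For a unit vector $v$, the variable $\langle v,\hat g_i\rangle$ is a sum of $m+1$ products, each with at most $m+1$ independent factors. Apply the Efron–Stein inequality as in (8). Apart from a constant depending on $L$, the resampled factor contributes $1/n$ and each other factor contributes at most $1+d/n$. Hence we may take
$$\nu=Cm^3(1+d/n)^m/n.$$

Choose $m=O(\log(1/\epsilon))$ so that the bias term in Lemma 1 is at most $\epsilon/20$. With $N=\lceil d^{\,1-1/(4m+4)}\rceil$ and $m$ fixed, $\nu\sqrt d=O(d^{-1/4})$. For large $d$ the expected error is thus at most $\epsilon/10$, and Markov's inequality applies. ∎

The lower bound is proved in the section Hard Domains.

## Related Work

The closest work is Pirotta and Restelli (2016), who handle an unknown policy by maximum likelihood and evaluate that step empirically. Ramponi et al. (2020) refine GIRL with a covariance model for the estimated Jacobian. Ramponi, Drappo, and Restelli (2020) give finite-sample bounds that include behavioral cloning of a Gaussian policy, but they read the reward from the updates of an agent that is still learning. Schlaginhaufen and Kamgarpour (2026) and van der Laan, Bibaut, and Kallus (2025) obtain optimal rates and efficient inference in the different model of an entropy-regularized expert. We know of no earlier minimax result for gradient IRL from an optimal expert with unknown parameters.

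System (5) is a split-sample instrumental variable estimator (Angrist and Krueger 1995). The two terms of $R$ that do not involve $\beta$ have counterparts for many weak instruments (Mikusheva and Sun 2022) and for singular subspaces (Cai and Zhang 2018). Our contribution concerns the additional cost of the unknown policy.

The rate $N^{-1/2}+(d/N)^{\beta/2}$ is known for estimating a given smooth function of a Gaussian mean (Nemirovski 2000; Koltchinskii and Zhilova 2021), and our first hard domain adapts Nemirovski's packing argument. Taylor expansions evaluated at independent estimates appear in Koltchinskii and Li (2023) and are related to higher-order influence functions (Robins et al. 2008). In our problem both the function and the equation defining its argument depend on unknown dynamics, and a lower bound must keep the expert optimal.

The stochastic Neumann series (2) follows Agarwal, Bullins, and Hazan (2017). The exponent in Theorem 5 parallels results on explained variance in regression with unknown design (Kong and Valiant 2018; Verzelen and Gassiat 2018), and our upper bound uses Kong and Valiant's idea of estimating a polynomial approximation without bias. Our lower bound uses information percolation (Polyanskiy and Wu 2020; Abbe and Boix-Adserà 2020).

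## Hard Domains

The first two domains prove Theorem 4, and the third completes Theorem 5. Each episode has one decision. Features are collected at the next state, which records the action, and the discount is absorbed in their scale.

In all three domains, for some vector $w$ and some $t\in[-1,1]$,
$$g_1=(1-t)w,\qquad g_2=-(1+t)w,\qquad\omega^E=\Big(\frac{1+t}2,\frac{1-t}2,0,\dots,0\Big),\tag{10}$$
and $g_3,\dots,g_q$ are orthonormal and orthogonal to $w$. The rows of $A$ are then $g_i$ for $i\ge3$, and $\pm w/(2\|w\|^2)-\omega_i^E\sum_{j\ge3}g_j$ for $i=1,2$. Their norms sum to at most $1/\|w\|+2q$. By (6), the inradius is at least $\rho$ whenever $\|w\|\ge2\rho$ and $\rho\le1/(4q)$.

We always take $t=\pm t_0$. Estimating $\omega_1^E$ with error below $t_0/2$ then reveals the sign of $t$.

### A Policy Class of Limited Smoothness

This domain yields the term $(d/N)^{\beta/2}/\rho$. For $d=1$ that term is at most $1/(\rho\sqrt N)$, which the next domain covers, so let $d\ge2$.

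**Construction.** Put $\eta=\frac1{20}\min\{1,\sqrt{(d-1)/N}\}$, and let $\Theta$ be the ball of radius $1/4$ about the origin. By comparing volumes in the hyperplane $\theta_1=0$, we find $2^{d-1}$ points of that hyperplane with norm at most $4\eta$ and mutual distances at least $2\eta$. Label them $\theta^\sigma$, for $\sigma\in\{\pm1\}^{d-1}$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to 1 below $1/4$ and to 0 above $1/2$. For an index $l$ chosen later and a small $\kappa=\kappa(\beta)<1/8$, set
$$t_0=\min\Big\{1,\frac{\kappa\eta^\beta}{2\rho}\Big\},\qquad h(\theta)=2\rho t_0\,\theta_1\sum_\sigma\sigma_l\,\chi\Big(\frac{\|\theta-\theta^\sigma\|^2}{\eta^2}\Big),\qquad u(\theta)=\frac{\|\theta\|^2}2+h(\theta).$$
The policy draws independent actions $a\sim\mathcal N(\theta,I_d)$ and $a'\sim\mathcal N(u(\theta),1)$. In instance $\sigma$, the expert uses $\theta^\sigma$ and the environment draws $y\sim\mathcal N(\langle\theta^\sigma,a\rangle,1)$. The features are
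$$\phi_1=y-a'+2\rho a_1,\qquad\phi_2=y-a'-2\rho a_1,\qquad\phi_i=a_{i-1}\quad(i\ge3).$$
Differentiating their means at $\theta^\sigma$ gives (10) with $w=2\rho e_1$ and $t=\sigma_lt_0$.

**Optimality.** Under $\omega^E$, the return of $\theta$ minus that of $\theta^\sigma$ is
$$-\tfrac12\|\theta-\theta^\sigma\|^2+\big(2\rho t\theta_1-h(\theta)\big).$$
The second term vanishes when $\|\theta-\theta^\sigma\|\le\eta/2$. Elsewhere it is at most $2\kappa\eta\|\theta-\theta^\sigma\|<\frac12\|\theta-\theta^\sigma\|^2$. So the expert is the unique global maximizer.

**Assumptions.** The summands of $h$ have disjoint supports. Each is a rescaled translate of $x\mapsto x_1\chi(\|x\|^2)$, whose derivatives have operator norms bounded independently of $d$. Hence $\|D^jh\|\le C_j\kappa\eta^{\beta+1-j}$ for every $j$. The derivatives of $h$ through order $p+1$ are thus bounded, and
$$\|D^{p+1}h(\theta)-D^{p+1}h(\theta')\|\le C_\beta\min\{\eta^{\beta-p},\,\eta^{\beta-p-1}\|\theta-\theta'\|\}\le C_\beta\|\theta-\theta'\|^{\beta-p}.$$
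The score is $X_0=a-\theta+(a'-u(\theta))\nabla u(\theta)$. The features, the action $a'$ and the unit projections of $a$ have bounded fourth moments. The product rule and Cauchy–Schwarz therefore give Assumption A with a constant $L_\beta$.

For small $\kappa$ we have $\|\nabla u\|\le1/2$ on $\Theta$. Since $f_0(\theta)=\theta^\sigma-\theta+(u(\theta^\sigma)-u(\theta))\nabla u(\theta)$, Assumption B holds with $\lambda=3/4$.

**Information.** Because $h(\theta^\sigma)=0$, the law of the data does not depend on $l$. With $r=\|\theta^\sigma\|$, the Kullback–Leibler divergence of $(a,a',y)$ from a standard Gaussian vector is
$$r^2/2+r^4/8+(r^2+r^4)/2\le2r^2\le32\eta^2.$$
Let $\sigma$ be uniform. Its coordinates are independent, so
$$\sum_lI(\sigma_l;\text{data})\le I(\sigma;\text{data})\le32N\eta^2\le0.08\,(d-1).$$
Choose $l$ with $I(\sigma_l;\text{data})\le0.08$. By Pinsker's inequality, every guess of $\sigma_l$ fails with probability at least $0.3$. On some instance, the error is therefore at least $t_0/2\ge c_\beta\min\{1,(d/N)^{\beta/2}/\rho\}$ with probability at least $0.3$.

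### Weakly Informative States

This domain yields the other two terms of $R$. Let $z,z'$ be independent uniform signs, and let the initial state be
$$x=(z+tz')w+\mathcal N(0,I)\in\mathbb R^{k+1}.$$
The policy draws $a\sim\mathcal N(\langle\theta_{1:k+1},x\rangle,1)$ and, independently, $a_i\sim\mathcal N(\theta_{k+i-1},1)$ for $3\le i\le q$. The transition draws $(z,z')$ from its conditional law given $x$ and reveals it. The features are
$$\phi_1=a(z-z'),\qquad\phi_2=-a(z+z'),\qquad\phi_i=a_i\quad(i\ge3).$$
Take $\theta^E=0$ and let $\Theta$ be the unit ball. Then (10) holds. The return under $\omega^E$ is zero for every $\theta$, so the expert is optimal. Since $\mathbb Exx^{\mathrm T}\succeq I$, Assumption B holds with $\lambda=1$. Each $X_i$ is affine in $\theta$, and Assumption A holds with an absolute constant whenever $\|w\|\le125$.

Draw the sign of $t$ uniformly, and draw $w\sim\mathcal N(0,vI)$ with $v=10^4\rho^2/(k+1)$. The Chernoff bound gives $\Pr(\chi_j^2\le cj)\le\sqrt{ec}$ for $c\le1/e$. Together with Markov's inequality, it shows that $2\rho\le\|w\|\le10^3\rho\le125$ with probability at least $0.95$. On this event the instance is admissible.

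The actions carry no information. Condition on the vectors $\mathbf z,\mathbf z'\in\{\pm1\}^N$ of observed signs. Averaged over $w$, the $k+1$ state coordinates form independent centered Gaussian vectors in $\mathbb R^N$ with covariance
$$\Sigma_\pm=I+v(\mathbf z\pm t_0\mathbf z')(\mathbf z\pm t_0\mathbf z')^{\mathrm T}.$$
For one coordinate, the sum of the two Kullback–Leibler divergences is
$$\tfrac12\|\Sigma_+^{-1/2}(\Sigma_+-\Sigma_-)\Sigma_-^{-1/2}\|_F^2\le\tfrac12\|\Sigma_+-\Sigma_-\|_F^2\le8t_0^2v^2N^2.$$
Revealing $w$ instead bounds the divergence per coordinate by $2t_0^2vN$. The total divergence between the two signs is thus at most $(k+1)\,t_0^2\min\{2vN,\,8v^2N^2\}$. This is at most $0.08$ for
$$t_0=c\,\min\Big\{1,\ \frac1{\rho\sqrt N}+\frac{\sqrt{k+1}}{\rho^2N}\Big\}$$
with a small absolute constant $c$.

By Pinsker's inequality, every guess of the sign fails with probability at least $0.4$. After discarding the inadmissible draws, some admissible instance has error at least $t_0/2$ with probability at least $0.35$. Taking the harder of the first two domains proves Theorem 4. ∎

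### A Gaussian Chain

We use the information percolation bound of Polyanskiy and Wu (2020), and recall its short proof.

**Lemma 6.** *Put independent uniform signs on the vertices of a finite graph. For each edge $e$, observe the product $Y_e$ of its two endpoint signs and an independent sign of mean $c_e$. Declare edges open independently with probabilities $c_e^2$. For a vertex sign $\xi$ and a set $S$ of vertex signs,*
$$I(\xi;S,Y)\le\log2\cdot\Pr(\text{an open path joins }\xi\text{ to }S).$$

*Proof.* Use induction on the number of edges. The case $\xi\in S$ is trivial. If $\xi\notin S$ and no edge leaves $S$, flipping all signs outside $S$ shows that the information is zero.

Otherwise let $e$ join $S$ to a sign $\xi'\notin S$, and let $Y'$ omit $Y_e$. A binary symmetric channel with correlation $c_e$ contracts mutual information by the factor $c_e^2$ (Ahlswede and Gács 1976). Hence $I(\xi;Y_e\mid S,Y')\le c_e^2\,I(\xi;\xi'\mid S,Y')$, and the chain rule gives
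$$I(\xi;S,Y)\le(1-c_e^2)\,I(\xi;S,Y')+c_e^2\,I(\xi;S\cup\{\xi'\},Y').$$
The connection probability satisfies the same recursion with equality. ∎

**Construction.** Let $q=2$, fix $M\ge2$, and put $d'=\lfloor(d-1)/M\rfloor$. An instance is given by a sign $\xi$ and vectors $v_1,\dots,v_M\in\{\pm1\}^{d'}$. With independent standard Gaussians $z_0,\dots,z_M$ and independent noises, set
$$x_l^-=\frac{z_{l-1}v_l}{\sqrt{d'}}+\mathcal N(0,I),\qquad x_l^+=\frac{z_lv_l}{\sqrt{d'}}+\mathcal N(0,I).$$
The initial state $x\in\mathbb R^{d-1}$ consists of the blocks $x_l^-+x_l^+$, padded with independent standard Gaussians. Its covariance lies between $I$ and $6I$. Given $x$, the vector $z$ has precision matrix
$$\Gamma=I+\tfrac12\sum_{l=1}^M(e_{l-1}+e_l)(e_{l-1}+e_l)^{\mathrm T}.$$
This matrix satisfies $I\preceq\Gamma\preceq3I$. It is tridiagonal, with off-diagonal entries $1/2$ and diagonal entries at most 2. The cofactor formula and Hadamard's inequality give
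$$|(\Gamma^{-1})_{0M}|=2^{-M}/\det\Gamma\ge4^{-M}/2.$$

Define $a=z_0/\sqrt{(\Gamma^{-1})_{00}}$ and $y=\xi z_M$. Then $a\mid x\sim\mathcal N(\langle\theta^E,(1,x)\rangle,1)$ for a vector $\theta^E$ with $\|\theta^E\|^2\le\mathrm{Var}(a)\le3$. This is the expert's policy, and $\Theta$ is the ball of radius 2.

The transition draws $y$ from its conditional law given $(x,a)$. Its mean is $ta$ plus a linear function of $x$, where $t=\mathrm{Cov}(a,y\mid x)$. The sign of $t$ determines $\xi$, and $4^{-M}/2\le|t|\le1$.

The features $\phi_1=a-y$ and $\phi_2=-a-y$ give (10) with $w=e_1$, so the inradius is 1. Every policy has return zero under $\omega^E$, so the expert is optimal. All variables are jointly Gaussian with bounded covariance. Assumption A therefore holds with an absolute constant, and Assumption B holds with $\lambda=1$.

**Information.** Draw $\xi$ and the entries of all $v_l$ uniformly. For each trajectory, reveal $z_0$, $y$, all $|z_l|$ and all $x_l^\pm$. Apart from the uninformative padding, these determine the data.

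Form a graph whose vertices are $\xi$, the entries of the $v_l$, and the signs of the $z_l$ in every trajectory. Let $S$ consist of the $N$ signs of $z_0$. The edges are of two kinds.

- The sign of each $y$ is a noiseless edge between $\xi$ and the sign of the corresponding $z_M$.
- Each coordinate $o$ of an $x_l^\pm$ equals $\mu$ times the product of a $z$-sign and a $v$-sign, plus standard Gaussian noise, where $\mu=|z|/\sqrt{d'}$.

The magnitudes $|z|$ and $|o|$ are jointly independent of the vertex signs. Given these magnitudes, the sign of $o$ is an edge observation as in Lemma 6, with $c_e=\tanh(\mu|o|)$. Averaging over $|o|$,
$$\mathbb E[c_e^2\mid\mu]\le\min\{1,\mu^2(1+\mu^2)\}\le2z^2/d'.$$

After its first edge, a self-avoiding path from $\xi$ to $S$ alternates between $z$-vertices and $v$-vertices. It visits some number $j\ge M$ of $v$-vertices, and there are at most $N(4Nd')^j$ paths with a given $j$. Each has $2j$ noisy edges, and each $z$-vertex meets at most two of them. Since $\mathbb Ez^4=3$, the path is open with probability at most $(12/d'^2)^j$. Lemma 6 and a union bound give
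$$I(\xi;\text{data})\le N\sum_{j\ge M}(48N/d')^j.$$

For fixed $M$ and $N\le d^{\,1-1/M}$, the right side is $O(d^{-1/M})$. Every estimator therefore has error at least $4^{-M-1}$, with probability at least $1/2-o(1)$, on some instance. Taking the largest $M$ with $4^{-M-1}>\epsilon$ proves the lower bound of Theorem 5. ∎

## Conclusions and Future Work

We have found the minimax error of gradient IRL from trajectories alone. Not knowing the expert's policy adds the term $(d/N)^{\beta/2}/\rho$, and CGIRL attains the resulting rate without a model or further interaction. For linear Gaussian policies, every fixed accuracy is reachable with sublinearly many demonstrations, but the exponent tends to one as the accuracy improves.

Our bounds are sharp at constant confidence and for fixed $\beta$, $L$ and $\lambda$. We have not determined the best dependence on the confidence level, or on the horizon, which enters through $L$. Tabular policies, for which $L/\lambda$ grows with $d$, need a separate analysis.
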